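# Decompounding from grouped observations: a Müntz–Szász theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson sums are recorded only through the class of a fixed table into which they fall, and the density of the summands is to be recovered. Grouping the summands themselves would make this impossible. We show that grouping their sums often does not. Suppose that the class limits $x_1<x_2<\cdots$ have nondecreasing spacings, and that the jump density has a finite positive right endpoint. Then the model is identifiable if and only if $\sum 1/\log x_j=\infty$. In particular, the law of the number of digits of the sum determines the intensity and the jump density. For classes of equal width we also treat unbounded jumps with ultimately nonincreasing densities; among these, a gamma density is identified exactly when its shape parameter exceeds one. For equal widths and densities on $[0,1]$ with Sobolev smoothness $\beta>1/2$ and a polynomial lower bound on the mass near the right endpoint, the minimax integrated squared error is $(\log n)^{-2\beta}$ up to powers of $\log\log n$.

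**Keywords:** decompounding; grouped data; identifiability; minimax rate; Müntz–Szász theorem

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent random variables with density $f$ and distribution function $F$. Let $N$ be independent of them and Poisson distributed with parameter $\lambda>0$, and put
$$X=\sum_{j=1}^N Y_j .$$
Decompounding is the recovery of $f$ from copies of $X$. In insurance, $X$ is the total amount claimed in a period and $f$ is the claim size density. Such totals are usually rounded or tabulated. We therefore fix *class limits* $x_1<x_2<\cdots$ tending to infinity, and observe independent copies $Z_1,\ldots,Z_n$ of
$$Z=\min\{x_j: x_j\ge X\}.$$
The classes do not shrink as $n$ grows, and both $\lambda$ and $f$ are unknown.

If bounded jumps were observed one at a time through such a table, they would reveal only finitely many numbers. One might expect that adding them up first can only make matters worse. Our main result shows that the grouped sums can determine $f$ completely, and it says exactly how coarse the table may be.

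Buchmann and Grübel [1] estimated $F$ from exact observations on $X$, and van Es, Gugushvili and Spreij [6] constructed a kernel type estimator of $f$. Adaptive estimators were later given by Coca [2] and by Duval and Kappus [5]. These density estimators use the empirical characteristic function at frequencies that tend to infinity, which a fixed table does not provide. Grouping is mentioned in [6] as a computational device, but is not analysed there. The "grouped data" of [4] are something else, namely exactly observed sums of a fixed number of terms.

The closest results known to us come from analytic probability. Rossberg [11] proved that an infinitely divisible distribution function that is normal on a half-line is normal. Ibragimov [9] extended this half-line uniqueness to infinitely divisible laws whose tail on that side does not vanish and has all exponential moments. These theorems concern more general laws than ours, but they use the distribution function on a whole half-line. We use only a discrete sequence of its values, which may be extremely sparse. To our knowledge, neither the criterion below nor consistent estimation of $f$ from a fixed table has been obtained before.

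The mechanism is as follows. Write $\nu=\lambda f$ and
$$T_\nu(x)=P(X>x),\qquad \kappa_\nu(z)=\int(e^{zy}-1)\nu(y)\,dy ,$$
so that $Ee^{zX}=e^{\kappa_\nu(z)}$. Knowing the law of $Z$ amounts to knowing all $T_\nu(x_j)$. If the jumps have right endpoint $a>0$, then $T_\nu(x)$ is governed by $\kappa_\nu$ near a saddlepoint of size $a^{-1}\log x$. We show that if two such tails agree at a large $x$, the difference of the two functions $\kappa$ has an exact zero near a saddlepoint. The Blaschke condition limits the number of these zeros, as in the usual proof of the Müntz–Szász theorem ([12], Theorem 15.26).

The estimator is of minimum distance type. Let $p_j(\lambda,f)=P(Z=x_j)$ and let $\hat p_j$ be the observed relative frequencies. Given a parameter set $\mathcal F\subset\mathbb R\times L^2[0,1]$, enumerate a countable dense subset. Let $(\hat\lambda_n,\hat f_n)$ be its first element that minimizes
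$$\sum_j|\hat p_j-p_j(\lambda,f)| \tag{1.1}$$
to within $1/n$.

Section 2 states the results, Section 3 applies them to some familiar tables and densities, and Section 4 contains the proofs.

## 2. Identifiability and asymptotic properties of the estimator

We begin with conditions on the table and on the jumps.

**Condition G.** The class widths $x_{j+1}-x_j$ are nondecreasing in $j$.

**Condition B.** The right endpoint $a=\sup\{y:F(y)<1\}$ satisfies $0<a<\infty$.

Condition B imposes no smoothness on $f$ and no restriction on its left tail, and $a$ need not be known. The decisive property of the table is
$$\sum_{j:\,x_j\ge2}\frac1{\log x_j}=\infty. \tag{2.1}$$

**Theorem 2.1.** *Assume Conditions G and B.*

(i) *Suppose that (2.1) holds. Let $\lambda_1>0$ and let $f_1$ be any probability density. If $T_{\lambda_1f_1}(x_j)=T_{\lambda f}(x_j)$ for all sufficiently large $j$, then $\lambda_1=\lambda$ and $f_1=f$ almost everywhere.*

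(ii) *Suppose that (2.1) fails and that $f$ is bounded away from zero on an open interval $U$. Then for every integer $k\ge0$ and every $\varepsilon>0$ there is a function $\psi\in C^k$, supported in $U$, with $0<\|\psi\|_{C^k}\le\varepsilon$ and the following property. Both $f+\psi$ and $f-\psi$ are densities satisfying Condition B, and the pairs $(\lambda,f+\psi)$ and $(\lambda,f-\psi)$ give the same law of $Z$.*

Thus under Condition G the model defined by Condition B is identifiable if and only if (2.1) holds. When it fails, neither smoothness of a given finite order nor knowledge of $\lambda$ restores identifiability.

Next we consider unbounded jumps and ordinary rounding. Put $M(s)=\int e^{sy}f(y)\,dy$ and $s^*=\sup\{s\ge 0:M(s)<\infty\}$. We call a density *ultimately nonincreasing* if it is nonincreasing on some half-line $[y_0,\infty)$.

**Condition E.** For some $\delta>0$ we have $x_j=x_1+(j-1)\delta$ for all $j$.

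**Condition T.** The density $f$ is ultimately nonincreasing and $F(0)<1$. Moreover, either $s^*=\infty$, or $0<s^*<\infty$ and
$$\limsup_{s\uparrow s^*}\,(s^*-s)M(s)=\infty .$$

**Theorem 2.2.** *Assume Conditions E and T. If $f_1$ is an ultimately nonincreasing density and $(\lambda_1,f_1)$ gives the same law of $Z$ as $(\lambda,f)$, then $\lambda_1=\lambda$ and $f_1=f$ almost everywhere.*

For an exponential density, $(s^*-s)M(s)$ is a positive constant. The next result shows that the conclusion already fails in this boundary case.

**Proposition 2.1.** *Let the class limits and $\lambda$ be arbitrary. In each of the following cases there is a density $f_1\ne f$ such that $(\lambda,f_1)$ and $(\lambda,f)$ give the same law of $Z$.*

(i) *$f$ is a gamma density with shape parameter $\gamma\le1$. Here $f_1$ can be taken to be a decreasing density on $(0,\infty)$.*

(ii) *$f*f\le Cf$ for some constant $C$, and $f$ is bounded away from zero on some open interval.*

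For estimation we need a compact parameter set. Fix $\beta>1/2$, $\alpha\ge\beta+1$ and a sufficiently large $L$, depending on $\alpha$ and $\beta$. Let $\mathcal F$ be the set of pairs satisfying the following condition.

**Condition F.** We have $1/L\le\lambda\le L$. The density $f$ is supported in $[0,1]$, and its characteristic function $\phi_f$ and right endpoint $a$ satisfy
$$\int(1+u^2)^\beta|\phi_f(u)|^2du\le L,\qquad 1-F(a-v)\ge v^\alpha/L\quad(0\le v\le1).$$

For an estimator $\tilde f_n$ based on $Z_1,\ldots,Z_n$, put
$$R_n(\tilde f_n)=\sup_{(\lambda,f)\in\mathcal F}E\|\tilde f_n-f\|_2^2 .$$

**Theorem 2.3.** *Assume Condition G. In the following statements $n$ is sufficiently large, and the constants $c,C>0$ do not depend on $n$.*

(i) *If (2.1) holds, then $R_n(\hat f_n)\to0$. Otherwise $R_n(\tilde f_n)\ge c$ for every estimator.*

(ii) *Let $J_n=\min\{j:x_j\ge2\log n/\log\log n\}$. Then $R_n(\tilde f_n)\ge cJ_n^{-2\beta}$ for every estimator.*

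(iii) *Under Condition E, for every fixed $\delta>0$,*
$$c\left(\frac{\log\log n}{\log n}\right)^{2\beta}\le\inf_{\tilde f_n}R_n(\tilde f_n)\le R_n(\hat f_n)\le C\left(\frac{(\log\log n)^{2\alpha+2}}{\log n}\right)^{2\beta}.$$

*The lower bounds remain valid when $\lambda$ is known.*

**Remark 2.1.** Part (iii) determines the power of $\log n$, but we do not know the exact power of $\log\log n$. The width $\delta$ may exceed the whole range of the jumps.

**Remark 2.2.** Moments can be estimated much more accurately than the density. Under Condition E, inequality (4.10) below and Cauchy's estimates show that for each $k\ge1$ the plug-in estimator of $\lambda EY_1^k$ has mean squared error at most $C_k\exp\{-c\log n/(\log\log n)^{2\alpha+2}\}$, uniformly over $\mathcal F$.

## 3. Examples

**Example 1 (tables).** Conditions G and (2.1) hold for equal classes, for $x_j=10^j$, and even for $x_j=j!$. So under Condition B, the law of the number of digits of a large positive total determines $\lambda$ and $f$. This includes the part of $f$ on the negative half-line. Any table with bounded ratios $x_{j+1}/x_j$ also identifies the model, with or without Condition G, because it contains a subsequence whose ratios lie between $2$ and a constant. On the other hand, identifiability is lost for $x_j=\exp(j^{1+\varepsilon})$, whatever $\varepsilon>0$.

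**Example 2 (densities).** The normal density and the normal mixture simulated in [6] satisfy Condition T. So does every log-concave density with $F(0)<1$, unless $f(y)\sim ce^{-s^*y}$ for a finite $c$. Indeed, if $s^*<\infty$, then $e^{s^*y}f(y)$ is nondecreasing, and $(s^*-s)M(s)$ tends to its limit.

By Theorem 2.2 and Proposition 2.1(i), rounded totals identify a gamma density among ultimately nonincreasing densities if and only if its shape parameter exceeds one. Pareto and lognormal densities fall under Proposition 2.1(ii).

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $P^s$ for the law of $X$ tilted by the factor $e^{sX-\kappa_\nu(s)}$, and $E^s$ for the corresponding expectation. Under $P^s$, the variable $X$ is compound Poisson with Lévy density $e^{sy}\nu(y)$.

We use two classical facts.

- The Borsuk–Ulam theorem: a continuous map from a sphere centred at the origin of an $(m+1)$-dimensional real normed space into $\mathbb R^m$ takes the same value at some pair $\pm\psi$. Its use for lower bounds goes back to the theory of widths; see [3].
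- The Riesz factorization ([8], Chapter II). If $B\not\equiv0$ is analytic and bounded by one on $\operatorname{Re}z>0$, then its zeros $w$ satisfy the Blaschke condition $\sum\operatorname{Re}w/(1+|w|^2)<\infty$. Moreover, $-\log|B|=h+\sum_wg(\cdot,w)$, where $h\ge0$ is harmonic and $g(z,w)=\log|(z+\bar w)/(z-w)|$.

### 4.1. Two lemmas on bounded jumps

Fix integrable Lévy densities $\nu_0,\nu_1$ with the same right endpoint $a\in(0,\infty)$. Let $\mathcal N$ consist of all $\nu\le2(\nu_0+\nu_1)$ such that $\nu\ge\nu_0/2$ or $\nu\ge\nu_1/2$. All estimates in this subsection are uniform over $\mathcal N$.

For each $b<a$, the mass $\int_b^a\nu$ is bounded away from zero. Hence, as $s\to\infty$, the measure $e^{sy}\nu(y)dy$ has mass $e^{as+o(s)}$ and concentrates at $a$. The negative half-line contributes $O(1)$ to each derivative of $\kappa_\nu$. Consequently,
$$\log\kappa_\nu'(s)\sim as,\qquad\kappa_\nu''(s)\sim a\kappa_\nu'(s),\qquad\sup_u|\kappa_\nu'''(s+iu)|\le C\kappa_\nu'(s). \tag{4.1}$$
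For large $x$, the equation $\kappa_\nu'(s)=x$ therefore has a unique positive solution $s_\nu(x)$, and
$$s_\nu(x)\sim a^{-1}\log x,\qquad s_\nu(x')-s_\nu(x)\asymp\log(x'/x)\quad(x'>x). \tag{4.2}$$
Put $I_\nu(x)=xs_\nu(x)-\kappa_\nu(s_\nu(x))$, so that $I_\nu'=s_\nu$. The first lemma is a form of Esscher's approximation [7] in which the additive error is very small.

**Lemma 4.1.** *Let $H$ be measurable, bounded by a fixed constant and zero on $(a,\infty)$. Put $\hat H(z)=\int e^{zy}H(y)dy$, $s=s_\nu(x)$ and $\sigma^2=\kappa_\nu''(s)$. As $x\to\infty$,*
$$e^{I_\nu(x)}EH(x-X)=\frac1{2\pi}\int_{|u|\le x^{-2/5}}\hat H(s+iu)\,e^{-\sigma^2u^2/2}\bigl(1+O(x^{-1/5})\bigr)du+O\bigl(e^{-x^{1/20}}\bigr).$$
*In particular,*
$$\log T_\nu(x)=-I_\nu(x)+O(\log x). \tag{4.3}$$

**Proof.** The left-hand side equals $E^sh(x-X)$, where $h(y)=e^{sy}H(y)$. For large $x$ we have $\|h\|_1+\|h\|_\infty\le x^2$.

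There is a bounded probability density $q$ on $[0.95a,a]$ with $\nu\ge cq$, and two choices of $q$ suffice for all of $\mathcal N$. By (4.2), $e^{sy}\nu(y)\ge Aq(y)$ with $A=x^{9/10}$. So under $P^s$, the variable $X$ is the sum of two independent compound Poisson variables, the first of which has Lévy density $Aq$.

Let $\mu$ be the law of $X$ restricted to the event that this first component has at least two jumps. The discarded mass is $(1+A)e^{-A}$, and
$$|\phi_\mu(u)|\le e^{-A}\sum_{k\ge2}\frac{A^k|\phi_q(u)|^k}{k!}\le A^2|\phi_q(u)|^2e^{-A(1-|\phi_q(u)|)}.$$
Now $\phi_q\in L^2$ and $1-|\phi_q(u)|\ge c\min(1,u^2)$. Hence $\phi_\mu$ is integrable, and the integral of $|\phi_\mu|$ over $|u|>x^{-2/5}$ is at most $CA^2\exp(-cx^{1/10})$. Fourier inversion gives
$$\int h(x-y)\mu(dy)=\frac1{2\pi}\int\hat H(s+iu)\phi_\mu(u)e^{-iux}du .$$
Within the stated additive error we may restrict the integral to $|u|\le x^{-2/5}$, and there replace $\phi_\mu(u)$ by $E^se^{iuX}$. On that range, (4.1) gives
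$$\kappa_\nu(s+iu)-\kappa_\nu(s)-iux=-\sigma^2u^2/2+O(x^{-1/5}).$$
This proves the first assertion.

For the second, take $H=1_{(-\infty,0)}$, so that $\hat H(z)=1/z$. Since $\sigma^2\asymp x$, we obtain $T_\nu(x)\sim e^{-I_\nu(x)}/(s\sigma\sqrt{2\pi})$. ∎

**Lemma 4.2.** *There is an $x_0$ with the following property. Suppose that $\nu+t\psi\in\mathcal N$ for $0\le t\le1$, and put $\Psi=\kappa_{\nu+\psi}-\kappa_\nu$. Let $x\ge x_0$ satisfy*
$$T_{\nu+\psi}(x)=T_\nu(x),\qquad\max_{[1,2]}|\Psi|\ge e^{-(\log x)^2}.$$
*Then for some $t\in(0,1)$, the function $\Psi$ has a complex zero within distance $(\log x)^{-2}$ of $s_{\nu+t\psi}(x)$.*

**Proof.** Put $H(y)=\int_y^\infty\psi$ for $y\ge0$ and $H(y)=-\int_{-\infty}^y\psi$ for $y<0$. Then $\hat H(z)=\Psi(z)/z$. Differentiating the convolution exponential gives
$$\frac{d}{dt}T_{\nu+t\psi}(x)=\int\bigl(T_{\nu+t\psi}(x-y)-T_{\nu+t\psi}(x)\bigr)\psi(y)\,dy=E_{\nu+t\psi}H(x-X).$$
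By Rolle's theorem this vanishes for some $t\in(0,1)$. Put $s=s_{\nu+t\psi}(x)$, $\ell=\log x$ and $\rho=\ell^{-2}$, and suppose that $\Psi$ has no zero in $|z-s|<\rho$.

For a suitable fixed $C_0$, the function $B(z)=e^{-az}\Psi(z)/C_0$ is bounded by one on $\operatorname{Re}z>0$. By assumption, $-\log|B(r)|\le C\ell^2$ for some $r\in[1,2]$. We compare the terms of the Riesz factorization at $s$ and at $r$.

Harnack's inequality gives $h(s)\le sh(r)$. For each zero $w$,
$$g(s,w)\le\frac{2s\operatorname{Re}w}{|s-w|^2},\qquad g(r,w)\ge\frac{2\operatorname{Re}w}{|r+\bar w|^2},\qquad|r+\bar w|\le\frac{3s}\rho|s-w| .$$
Thus $g(s,w)\le9s^3\rho^{-2}g(r,w)$. Summing, we get $-\log|B(s)|\le C\ell^9$.

The function $-\log|B|$ is nonnegative and harmonic on $|z-s|<\rho$. Its gradient, which has modulus $|B'/B|$, is therefore at most $C\ell^{11}$ on $|z-s|\le\rho/2$. It follows that
$$|\Psi(s)|\ge e^{-C\ell^9},\qquad\Psi(s+iu)=\Psi(s)(1+o(1))\quad\text{for }|u|\le x^{-2/5}.$$
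The additive error in Lemma 4.1 is then negligible, and
$$e^{I_{\nu+t\psi}(x)}E_{\nu+t\psi}H(x-X)=\frac{\Psi(s)}{s\sigma\sqrt{2\pi}}(1+o(1))\ne0 .$$
This contradicts the choice of $t$. ∎

### 4.2. Proof of Theorem 2.1

**Proof of part (i).** Put $\nu_0=\lambda f$ and $\nu_1=\lambda_1f_1$, and use the subscripts $0$ and $1$ for the associated functions.

*Step 1: the endpoints agree.* By (4.2) and (4.3), $-\log T_0(x)\sim a^{-1}x\log x$. Suppose that $\nu_1$ charges $[b,\infty)$ for some $b>0$. The event that there are exactly $\lfloor x/b\rfloor+1$ jumps, all at least $b$, shows that $-\log T_1(x)\le(1+o(1))b^{-1}x\log x$. So the right endpoint $a_1$ of $\nu_1$ is at most $a$. It is positive, because $T_1(x_j)>0$ for large $j$. Hence $-\log T_1(x)\sim a_1^{-1}x\log x$, and $a_1=a$. Section 4.1 thus applies to the segment between $\nu_0$ and $\nu_1$.

*Step 2: thinning.* Let $y_1$ be a large class limit, and let $y_{i+1}$ be the smallest class limit that is at least $y_i(1+1/\log y_i)$. We claim that $\sum1/\log y_i=\infty$. If only finitely many limits are skipped, this is (2.1).

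Otherwise there are arbitrarily large $y=y_i$ followed by a class of width less than $y/\log y$. By Condition G, no earlier class is wider. Consecutive selected points below $y$ then differ by at most $2y/\log y$. The selected points in $[y/2,y]$ therefore contribute at least $1/5$ to the series, which proves the claim.

*Step 3: different points give different zeros.* Suppose that $\Psi=\kappa_1-\kappa_0\not\equiv0$. Lemma 4.2 assigns a zero $w_i$ of $\Psi$ to every large $y_i$. Assume that two large selected points $x<x'$ receive the same zero, and put $\ell=\log x$. Then there are $\nu,\tilde\nu$ on the segment such that $s=s_\nu(x)$ and $s_{\tilde\nu}(x')$ differ by at most $2\ell^{-2}$. In particular, $\log x'\le2\ell$.

By symmetry we may assume that $\kappa_0'(s)\le\kappa_1'(s)$. Then (4.1) gives
$$\kappa_0'(s)\le\kappa_\nu'(s)=x,\qquad\kappa_1'(s)\ge\kappa_{\tilde\nu}'(s)\ge x'(1-C\ell^{-2}).$$
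Hence $s_0(x)\ge s$ and $s_1(x')\le s+C\ell^{-2}$. By (4.2), for every $y\in[x,x']$,
$$s_0(y)-s_1(y)\ge c\log(y/x)+c\log(x'/y)-C\ell^{-2}\ge c/\ell .$$
Integrating, we find that $I_0-I_1$ increases by at least $cx/\ell^2$ between $x$ and $x'$. But by (4.3) it is $O(\ell)$ at both points. This contradiction shows that the $w_i$ are eventually distinct.

*Step 4: conclusion.* Since $w_i\sim a^{-1}\log y_i$, Step 2 gives $\sum\operatorname{Re}w_i/(1+|w_i|^2)=\infty$. This violates the Blaschke condition for the bounded function $e^{-az}\Psi(z)$. Therefore $\Psi\equiv0$, by continuity also on the imaginary axis. The Riemann–Lebesgue lemma gives $\lambda_1=\lambda$, and then $\phi_{f_1}=\phi_f$. ∎

**Proof of part (ii).** We perturb $\nu_0=\lambda f$; division by $\lambda$ then gives the perturbation of $f$. We use Section 4.1 with $\nu_1=\nu_0$.

Choose $b$ and $\eta\in(0,1]$ such that $U_0=[b-2\eta,b+2\eta]$ lies in $U\cap(-\infty,a)$. Decrease $\varepsilon$, if necessary, so that $\nu_0\ge2\varepsilon$ on $U_0$. For large $j$ put $\ell_j=\log x_j$ and $s_j=s_{\nu_0}(x_j)$. As (2.1) fails, we can choose $j_0$ with $s_{j_0}\ge10$ and $\sum_{j\ge j_0}2/s_j\le\eta$.

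The sequence $1/\ell_j$ is decreasing and summable, so $j=o(\ell_j)$. Condition G gives $x_{j+1}-x_j\ge(x_j-x_1)/(j-1)$, and hence $s_{j+1}-s_j\ge c/j$ by (4.2). The discs
$$D_j=\{z:|z-s_j|\le2\ell_j^{-2}\}$$
are therefore disjoint for large $j$.

*Step 1: matching finitely many classes.* Let $G$ be the moment generating function of a smooth density supported in $[b-\eta,b+\eta]$. Let $S(z)=\sinh(2z)/(2z)$ be that of the uniform law on $[-2,2]$. Multipliers of this kind are classical in Müntz approximation; see [10]. We need the inequality
$$|1-iv|\,|S(iv)|\le1\qquad(v\in\mathbb R). \tag{4.4}$$
For $v^2\ge1/3$ it follows from $|\sin2v|\le1$. For $v^2<1/3$ it follows from $|S(iv)|^2\le e^{-4v^2/3}$.

For $m\ge j_0$, let $V_m$ be the space of functions $\psi$ such that
$$\Psi(z):=\int e^{zy}\psi(y)\,dy=z\,Q(z)\,G(z)\prod_{l=j_0}^mS(z/s_l)$$
for a real polynomial $Q$ of degree at most $m$. It has dimension $m+1$. Its elements are smooth, are supported in $U_0$ and have integral zero. By the Borsuk–Ulam theorem there is a $\psi_m\in V_m$ with $\|\psi_m\|_{C^k}=\varepsilon$ and
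$$T_{\nu_0+\psi_m}(x_j)=T_{\nu_0-\psi_m}(x_j)\qquad(j\le m). \tag{4.5}$$
It remains to show that the sequence $\psi_m$ is relatively compact in $C^k$. Below, $Q$ and $\Psi$ belong to $\psi_m$, and no constant depends on $m$ or $j$.

*Step 2: an a priori bound.* Let $j\le m$ be large, and suppose that $Q$ has a zero $w_l\in D_l$ for each $l$ with $j<l\le m$. We claim that
$$\|\psi_m\|_{C^{k+1}}\le(Cs_j)^j\max_{[1,2]}|\Psi|. \tag{4.6}$$
Write $Q(z)=R(z)\prod_{l=j+1}^m(1-z/w_l)$, where $R$ has degree at most $j$. Since $\sum1/s_l<\infty$ and $S\ge1$ on the real line, $|\Psi|\ge c|R|$ on $[1,2]$. Bernstein's bound for the growth of a polynomial off an interval then gives
$$|R(iu)|\le C^j(1+|u|)^j\max_{[1,2]}|\Psi| .$$
By (4.4),
$$|1-iu/w_l|\,|S(iu/s_l)|\le\frac{s_l+1}{s_l-1}\quad(l>j),\qquad(1+|u|)\,|S(iu/s_l)|\le2s_j\quad(j_0\le l\le j).$$
The product of the bounds for $l>j$ is at most a constant. Therefore
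$$|\Psi(iu)|\le(Cs_j)^j(1+|u|)^{j_0}|G(iu)|\max_{[1,2]}|\Psi| .$$
As $G(iu)$ decays faster than any power of $|u|$, Fourier inversion gives (4.6).

*Step 3: locating the zeros.* We show that for some $j_1$ independent of $m$, the polynomial $Q$ has a zero in $D_j$ whenever $j_1\le j\le m$. We use downward induction on $j$, so we may assume the hypothesis of Step 2; for $j=m$ it is empty.

Since $j=o(\ell_j)$ and $s_j\asymp\ell_j$, inequality (4.6) gives
$$\max_{[1,2]}|\Psi|\ge\varepsilon(Cs_j)^{-j}\ge e^{-\ell_j^2},$$
provided $j_1$ is large. By (4.5) and Lemma 4.2, $\Psi$ has a zero within $\ell_j^{-2}$ of $s_{\nu_0+t\psi_m}(x_j)$ for some $|t|<1$.

Because $U_0$ lies strictly to the left of $a$, we have $\kappa'_{\nu_0+t\psi_m}(s_j)=x_j(1+O(x_j^{-c}))$. By (4.2), this saddlepoint is within $\ell_j^{-2}$ of $s_j$, so the zero lies in $D_j$. The function $G$ has no zeros with $|\operatorname{Im}z|\le1$, since $\operatorname{Re}(e^{-bz}G(z))>0$ there. The zeros of $S$ are purely imaginary. Hence we have found a zero of $Q$, and the induction is complete.

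*Step 4: passing to the limit.* Now (4.6) holds with $j=j_1$, and $\max_{[1,2]}|\Psi|\le C\varepsilon$. So $(\psi_m)$ is bounded in $C^{k+1}$, and a subsequence converges in $C^k$ to some $\psi$. This limit satisfies $\|\psi\|_{C^k}=\varepsilon$, $\int\psi=0$ and $|\psi|\le\nu_0/2$. The total variation distance between two compound Poisson laws is at most the $L^1$ distance between their Lévy densities. Therefore (4.5) passes to the limit for every $j$. ∎

### 4.3. Proofs of Theorem 2.2 and Proposition 2.1

Under Condition E we have, for $s>0$,
$$e^{\kappa_\nu(s)}\le Ee^{sZ}\le e^{sx_1}+e^{s\delta+\kappa_\nu(s)}. \tag{4.7}$$
The next lemma says that Sheppard's correction [13] becomes almost exact after tilting.

**Lemma 4.3.** *Assume Condition E, and let $s>0$ with $\kappa_\nu(s)<\infty$. Suppose that $e^{sy}\nu(y)\ge Aq(y)$, where $q$ is a probability density with $\delta\sum_{k\in\mathbb Z}q(y+k\delta)\le B$ for almost all $y$. Then, with an absolute constant $c$,*
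$$\left|\frac{s\delta}{e^{s\delta}-1}\,e^{-\kappa_\nu(s)}Ee^{sZ}-1\right|\le2(1+s\delta)\sqrt B\,e^{-cA/B^2}+e^{sx_1-\kappa_\nu(s)} .$$

**Proof.** Reduced modulo $\delta$, the law $q$ has density at most $B$ with respect to the uniform law. For every integer $m\neq0$ and every phase $\theta$, the set where $1-\cos(2\pi my/\delta-\theta)\le2c/B^2$ has uniform measure at most $1/(2B)$, if $c\le1/2$ is small enough. So all nontrivial Fourier coefficients of the reduced law have modulus at most $1-c/B^2$.

By Parseval's identity, its $k$-fold convolution is within $2\sqrt B(1-c/B^2)^k$ of the uniform law in total variation. This bound is trivial for $k=0$. Average over a Poisson number $k$ with mean $A$, and add the remaining independent jumps. It follows that under $P^s$ the law of $X$ modulo $\delta$ is within $2\sqrt Be^{-cA/B^2}$ of the uniform law.

Put $\tilde Z=x_1+\delta\lceil(X-x_1)/\delta\rceil$. Then $|Ee^{sZ}-Ee^{s\tilde Z}|\le e^{sx_1}$ and
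$$Ee^{s\tilde Z}=e^{\kappa_\nu(s)}E^se^{s(\tilde Z-X)} .$$
The variable $\tilde Z-X\in[0,\delta)$ is a function of $X$ modulo $\delta$. Under the uniform law, the last expectation would equal $(e^{s\delta}-1)/(s\delta)$. Since $s\delta/(1-e^{-s\delta})\le1+s\delta$, the lemma follows. ∎

**Proof of Theorem 2.2.** By Theorem 2.1(i) we may assume that the support of $f$ is unbounded above. Put $\nu_0=\lambda f$, $\nu_1=\lambda_1f_1$, $\Lambda_i(s)=\int e^{sy}\nu_i(y)dy$, $\Lambda=\Lambda_0$ and $\Psi=\kappa_1-\kappa_0$.

For every $b$, we have $e^{-bs}\Lambda(s)\to\infty$ as $s\uparrow s^*$. By (4.7), $\Lambda_1$ is finite on $[0,s^*)$ and $\Lambda_1(s)=\Lambda(s)+O(1+s)$ near $s^*$. In particular, $\Lambda_1\sim\Lambda$.

Let both densities be nonincreasing beyond $y_0$. For $s$ near $s^*$, at least half of the mass of $e^{sy}\nu_i(y)$ lies beyond $y_0+\delta$. For such $y$, monotonicity gives
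$$\delta e^{sy}\nu_i(y)\le(1+s\delta)\int_{y-\delta}^ye^{sv}\nu_i(v)\,dv .$$
So Lemma 4.3 applies to both laws, with $A=\Lambda_i(s)/2$ and $B=2(1+s\delta)$. The two values of $Ee^{sZ}$ are equal. Hence there is an $r_0\in(0,s^*)$ such that $\Lambda$ is increasing on $[r_0,s^*)$ and
$$|\Psi(s)|\le\exp\left(-\frac{c\Lambda(s)}{(1+s)^2}\right),\qquad|\Psi(s+iu)|\le C\Lambda(s)\qquad(r_0\le s<s^*,\ u\in\mathbb R). \tag{4.8}$$

Fix $r\in(r_0,s^*)$, and let $r<t<t+\rho<s^*$. Let $D$ be the disc with diameter $[r_0,t+\rho]$, and slit it along $[t,t+\rho]$. The map $z\mapsto(t+\rho-z)/(z-r_0)$ takes this domain to a half-plane with a perpendicular slit. It shows that the harmonic measure of the slit at $r$ is
$$\frac2\pi\arcsin\frac{\rho(r-r_0)}{(t-r_0)(t+\rho-r)}\ge\frac{c\rho}{(1+t+\rho)^2}.$$
Let $\omega$ be harmonic measure at $r$ for the unslit disc. Subharmonicity of $\log|\Psi|$ and (4.8) give
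$$\log|\Psi(r)|\le-\frac{c\rho\Lambda(t)}{(1+t+\rho)^4}+\int_{\partial D}\log^+\bigl(C\Lambda(\operatorname{Re}z)\bigr)\,\omega(dz). \tag{4.9}$$

Suppose first that $s^*=\infty$. Define $t_k$ by $\Lambda(t_k)=2^k$. Then $t_k\to\infty$ and $t_k\le Ck$. For infinitely many $k$ we have $t_{k+1}-t_k\ge k^{-2}$. For these $k$, take $t=t_k$ and $\rho=k^{-2}$. The right-hand side of (4.9) is then at most $-c2^k/k^6+Ck$.

Suppose next that $s^*<\infty$. For large $k$, let $t_k$ be the first point after $r_0$ at which $(s^*-s)\Lambda(s)=2^k$, and put $d_k=s^*-t_k$. Since $d_k\to0$, we have $d_{k+1}\le(1-k^{-2})d_k$ for infinitely many $k$. For these $k$, take $t=t_k$ and $\rho=d_k/k^2$. Then $\rho\Lambda(t)=2^k/k^2$, and on $\partial D$
$$\Lambda(\operatorname{Re}z)\le\frac{2^{k+1}}{t+\rho-\operatorname{Re}z}.$$
The density of $\omega$ is bounded uniformly in $k$, and the logarithmic singularity is integrable. So the right-hand side of (4.9) is at most $-c2^k/k^2+Ck$.

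In both cases $\Psi(r)=0$. As $r$ was arbitrary, $\Psi$ vanishes on the strip $0\le\operatorname{Re}z<s^*$, and we conclude as in Theorem 2.1(i). ∎

**Proof of Proposition 2.1.** Let $\Delta\ne0$ be a smooth function with integral zero, supported in a compact interval that contains no class limit. Adding $\varepsilon\Delta(y)dy$ to the law of $X$ does not change the law of $Z$. We show that for small $\varepsilon>0$ and suitably placed $\Delta$, the resulting measure is compound Poisson with intensity $\lambda$.

(i) By scaling, let $f(y)=y^{\gamma-1}e^{-y}/\Gamma(\gamma)$. Take $\Delta$ supported in $(0,\infty)$ and put $\hat\Delta(z)=\int e^{zy}\Delta(y)dy$. On $\operatorname{Re}z<1$ we have $\kappa(z)=\lambda((1-z)^{-\gamma}-1)$ and
$$\operatorname{Re}(1-z)^{-\gamma}\ge\cos(\gamma\pi/2)\,|1-z|^{-\gamma}.$$
So $e^{-\kappa}$ is bounded on this half-plane, and for $\gamma<1$ its derivative is bounded too. For small $\varepsilon$, the function
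$$\Psi(z)=\log\bigl(1+\varepsilon\hat\Delta(z)e^{-\kappa(z)}\bigr)$$
is therefore analytic there and bounded by $C\varepsilon(1+|z|)^{-3}$. For $\gamma<1$, the same bound holds for $\Psi'$.

Define
$$\psi(y)=\frac1{2\pi}\int\Psi(s+iu)e^{-(s+iu)y}du,$$
which is real and does not depend on $s<1$. Letting $s\to-\infty$ shows that $\psi=0$ on $(-\infty,0)$. Letting $s\uparrow1$ gives $|\psi(y)|+|\psi'(y)|\le C\varepsilon e^{-y}$. For $\gamma<1$, an integration by parts improves this by a factor $(1+y)^{-1}$.

In all cases $|\psi|+|\psi'|\le C\varepsilon f\le-C\varepsilon f'$ on $(0,\infty)$, and $\int\psi=\Psi(0)=0$. Thus $f_1=f+\psi/\lambda$ is a decreasing density for small $\varepsilon$. The corresponding compound Poisson law has transform $e^{\kappa+\Psi}=e^\kappa+\varepsilon\hat\Delta$, as required.

(ii) Let $\delta_0$ be the unit mass at zero. The measures $b\delta_0+v(y)dy$ with finite norm $|b|+C\inf\{t:|v|\le tf\}$ form a Banach algebra under convolution. Take $\Delta$ supported where $f$ is bounded away from zero. In this algebra,
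$$\psi=\log\bigl(\delta_0+\varepsilon e^\lambda\Delta*\exp(-\lambda f)\bigr)$$
is defined by its power series. It has no atom and has integral zero, and $|\psi|=O(\varepsilon)f$. Again $f_1=f+\psi/\lambda$ has the required property. ∎

### 4.4. Proof of Theorem 2.3

**The lower bounds.** Fix $\lambda\in[1/L,L]$, and let $f_*$ be the density proportional to $(y(1-y))^{\alpha-1}$ on $[0,1]$. Recall that $\beta>1/2$ and that $L$ is large. Hence $(\lambda,f_*\pm\psi)\in\mathcal F$ whenever $\psi$ is supported in $[1/4,1/2]$, has integral zero, and has sufficiently small Sobolev norm $\|\psi\|_{H^\beta}$.

If (2.1) fails, Theorem 2.1(ii) with $k\ge\beta$ gives two fixed distinct elements of $\mathcal F$ with the same law of $Z$. This proves the second assertion of (i).

For (ii), put $J=J_n$ and divide $[1/4,1/2]$ into $J+1$ equal intervals. Place in each a rescaled copy of one nonzero smooth compactly supported function with integral zero. On the span of these copies, $\|\psi\|_{H^\beta}\le CJ^\beta\|\psi\|_2$. For integer $\beta$ this follows by scaling, and in general by interpolation.

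Apply the Borsuk–Ulam theorem on the sphere $\|\psi\|_2=cJ^{-\beta}$. We obtain $(\lambda,f_*\pm\psi)\in\mathcal F$ with equal tail probabilities at $x_1,\ldots,x_J$. Since $X\le N$, the two laws of $(Z_1,\ldots,Z_n)$ differ in total variation by at most
$$nP(N>x_J)\le n(e\lambda/x_J)^{x_J}\to0 .$$
Le Cam's two-point inequality gives (ii). Under Condition E we have $J_n\asymp\log n/\log\log n$, which gives the lower bound in (iii).

**Consistency.** The class widths are bounded below and $X\le N$, so $\sum_j\sqrt{p_j}\le C$ on $\mathcal F$. Hence $E\sum_j|\hat p_j-p_j|\le Cn^{-1/2}$. By the definition (1.1) and Markov's inequality,
$$\sum_j|p_j(\hat\lambda_n,\hat f_n)-p_j(\lambda,f)|\le n^{-1/4}$$
outside an event of probability at most $Cn^{-1/4}$. The loss is bounded on $\mathcal F$, so this event is negligible for all our bounds.

The set $\mathcal F$ is compact in $\mathbb R\times L^2[0,1]$. Indeed, it is relatively compact by Rellich's theorem, and Condition F passes to limits along subsequences on which the endpoints converge. The map $(\lambda,f)\mapsto(p_j)$ is continuous into the space of summable sequences. Under (2.1) it is injective by Theorem 2.1, so its inverse is uniformly continuous. This completes the proof of (i).

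**The upper bound in (iii).** Take two elements of $\mathcal F$, indexed by $0$ and $1$, whose class probabilities differ by at most $n^{-1/4}$ in sum. Use the notation $\Lambda_i$ and $\Psi$ of Section 4.3, and put $m_i(s)=E_ie^{sZ}$ and $\ell=\log n$. All estimates below are uniform in the two elements.

*Step 1: $\Psi$ is small on an interval.* The densities in $\mathcal F$ are uniformly bounded, so their endpoints $a_i$ are bounded away from zero. For $s\ge1$, Condition F gives
$$cs^{-\alpha}e^{a_is}\le\Lambda_i(s)\le Ce^s,\qquad e^{sy}\nu_i(y)/\Lambda_i(s)\le Cs^\alpha .$$
Define $\bar s$ by $\max_i\Lambda_i(\bar s)=\tau\ell/\log\ell$, where $\tau\in(0,1]$ is fixed. Then $\bar s\to\infty$ and $\bar s\le C_1\log\ell$, with $C_1\ge1$ independent of $\tau$. Take $\tau=1/(8C_1)$.

For $s\in W=[\bar s-2,\bar s-1]$, Hölder's inequality and (4.7) give
$$|m_0(s)-m_1(s)|\le n^{-1/(4(s+1))}\bigl(m_0(s+1)+m_1(s+1)\bigr)\le1 .$$
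On the other hand, $\max_i\Lambda_i(s)\ge e^{-2}\tau\ell/\log\ell$, because the jumps are at most one. By (4.7), it follows first that
$$m_0(s)/m_1(s)=1+O(e^{-c\ell/\log\ell}),$$
and then that both $\Lambda_i(s)$ are at least $c\ell/\log\ell$. Apply Lemma 4.3 to both laws, with $A=\Lambda_i(s)$ and $B=Cs^\alpha$. We obtain
$$\sup_W|\Psi|\le e^{-\Gamma},\qquad\Gamma=c\ell/(\log\ell)^{2\alpha+1}.$$

*Step 2: extrapolation.* Put $K=\lfloor\Gamma/(2\log\Gamma)\rfloor$, so that $K\asymp\ell/(\log\ell)^{2\alpha+2}$ and $\bar s\le K/10$. Interpolate $\Psi$ at $K+1$ equidistant points of $W$, and let $|z|\le K/10$. By Lagrange's formula, the modulus of the interpolating polynomial at $z$ is at most
$$e^{-\Gamma}\,(K/5)^K\,(2K)^K/K!\le e^{-\Gamma}(2K)^K\le e^{-\Gamma/2}.$$
The function $\Psi$ is entire and $|\Psi(\zeta)|\le Ce^{|\zeta|}$. Hermite's remainder formula on the circle $|\zeta|=K$ bounds the interpolation error by $Ce^K(2/9)^{K+1}$. Since $2e/9<e^{-1/2}$,
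$$|\Psi(z)|\le Ce^{-K/2}\qquad(|z|\le K/10). \tag{4.10}$$

*Step 3: Fourier inversion.* Put $\psi=\nu_1-\nu_0$, and let $\phi_\psi$ be its Fourier transform, so that $\Psi(iu)=\phi_\psi(u)-\phi_\psi(0)$. Condition F gives
$$\int_{|u|>K/20}|\phi_\psi(u)|^2du\le CK^{-2\beta}.$$
Using (4.10) on $K/20\le|u|\le K/10$, we deduce that $K|\phi_\psi(0)|^2\le CK^{-2\beta}$. Using it once more on $|u|\le K/20$, we get $\|\psi\|_2^2\le CK^{-2\beta}$.

Finally, $|\lambda_1-\lambda_0|\le\|\psi\|_2$ and $\lambda_i\ge1/L$, so $\|f_1-f_0\|_2^2\le CK^{-2\beta}$. Applying this to the true and the estimated parameter proves (iii). ∎
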